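# TWO UNBIASED COUNTS: A SHORT PROOF OF CONSISTENCY FOR RESIDUAL RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval-based conformal prediction builds intervals from the residuals of the calibration examples nearest to a query. The main theorem of the RareCP paper shows that the resulting quantiles are consistent for a population mixture, even on dependent and nonstationary data. We prove this theorem, with the same assumptions and conclusions, from one counting lemma. The number of retrieved examples with a given binary label lies between two counts that have the same mean, and the definition of mixing at a single lag bounds both variances. A separate example shows that the theorem's logarithmic condition on the retrieval size cannot be weakened.

## 1 INTRODUCTION

Nearest-neighbor calibration is harder to analyze than calibration on a fixed set, because the selection of any one example depends on all the others. Temporal dependence adds a second obstacle, since the selected examples may arrive in clusters. The RareCP paper (Anonymous, 2027) handles both and proves quantile consistency for a gated mixture of top-$K_n$ retrievers. The result is its Theorem 1, stated in full as its Theorem 2. The proof uses a three-term error decomposition and four lemmas.

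Our argument starts from binary labels. Choose a ball around the query that contains $K$ examples on average, and let $N_1$ and $N_0$ count the ones and zeros inside it. The number of ones among the $K$ nearest neighbors always lies between

$$N_1\qquad\text{and}\qquad K-N_0 .$$

These two numbers have the same expectation, and neither involves a nearest-neighbor selection. A crude bound on their variances is enough for the theorem.

This note contributes the following:

- **A one-lemma proof.** We obtain the full theorem from this bracket, without importing a covariance inequality, a coupling, or a concentration theorem.
- **An explicit error bound.** The proof bounds the expected error of the residual cumulative distribution function (CDF) in terms of the two quantities that the retrieval schedule sends to zero, plus the localization bias.
- **Sharpness of the schedule.** Every schedule with $K_n/n\to0$ that violates the logarithmic condition fails on some admissible calibration data. The proof of the theorem does not use this fact.

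## 2 RELATED WORK

**Weighted conformal calibration.** ResCP proves consistency of a softmax-weighted residual CDF for time-invariant mixing data, assuming that the weights localize and their effective sample size grows (Neglia et al., 2025). The RareCP preprint of Heurich et al. (2026) gives a top-$K_n$ error bound that retains a separate dependence term. The theorem considered here is that of Anonymous (2027), whose proof is the only earlier one we know. Section 4 compares the two arguments.

**Neighbors and deterministic balls.** Comparing the $K$ nearest neighbors with a ball of mass $K/n$, using the fact that the two sets are nested, is classical for independent data. See Devroye et al. (1994), Devroye et al. (1996, Theorem 11.1), and, in metric spaces, Kumari & Pestov (2024). Anonymous (2027) uses the same comparison. Collomb (1980) instead brackets a nearest-neighbor estimate using two deterministic bandwidths. We borrow the ball and the nesting, and apply the nesting to both labels so that one ball gives a bracket with two unbiased ends.

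**Dependence and quantiles.** Separating close and distant pairs in a variance is standard under mixing (Bosq, 1998), as is passing from CDFs to quantiles (van der Vaart, 1998, Lemma 21.2). Both steps appear in the original proof, and we prove the forms we need. Gao et al. (2026) study nearest-neighbor radii under mixing. Our argument needs no estimate of these radii.

## 3 THEORETICAL ANALYSIS

### 3.1 SETUP AND POPULATION TARGET

**Calibration data.** We work in the general setting of Anonymous (2027, Appendix B). The calibration examples are $V_i=(H_i,E_i)$, $1\le i\le n$, where $H_i$ is a history and $E_i=Y_i-\mu(H_i)$ is the residual of a point predictor $\mu$. Their joint law may depend on $n$ and need not be stationary. All fitted functions are measurable and are learned on independent data, on which we condition. The query history $h$ and its representation $u=\phi(h)$ are fixed, and we mostly omit them from the notation.

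**Retrieval.** Each of a fixed number $M$ of experts assigns example $i$ a distance $D_{e,i}=d_e(u,\phi(H_i))\ge0$ and a weighting factor $a_{e,i}=a_e(u,\phi(H_i))>0$. Expert $e$ orders the examples by distance and then by index, and retrieves the set $A_{e,n}$ of the first $K_n$. With fixed gate weights $\pi_e\ge0$ summing to one, put

$$\widehat F_{e,n}(r)=\frac{\sum_{i\in A_{e,n}}a_{e,i}\mathbf 1\{E_i\le r\}}{\sum_{i\in A_{e,n}}a_{e,i}},\qquad \widehat F_n=\sum_{e=1}^M\pi_e\widehat F_{e,n}. \tag{1}$$

**Population quantities.** The ball of radius $b$ contains the examples $I_{e,n}(b)=\{i:D_{e,i}\le b\}$. Its mass and, when the mass is positive, its weighted residual CDF are

$$p_{e,n}(b)=\frac{\mathbb E|I_{e,n}(b)|}{n},\qquad \overline F_{e,n,b}(r)=\frac{\mathbb E\sum_{i\in I_{e,n}(b)}a_{e,i}\mathbf 1\{E_i\le r\}}{\mathbb E\sum_{i\in I_{e,n}(b)}a_{e,i}}. \tag{2}$$

Assumption (A3) below supplies local limits $G_e$, with mixture $G_\pi=\sum_e\pi_eG_e$. Let $F_H$ be the target residual CDF given $H=h$. The $p$-quantile of a CDF $F$ is $\inf\{r:F(r)\ge p\}$. We write $\widehat Q_{p,n}$, $Q_{p,\pi}$, and $Q_p$ for the quantiles of $\widehat F_n$, $G_\pi$, and $F_H$.

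Fix $\alpha\in(0,1)$. From now on, $p$ ranges over $\{\alpha/2,\,1-\alpha/2\}$. The prediction interval has endpoints $\mu(h)+\widehat Q_{p,n}$, and the population error of the fitted model is $\varepsilon_{\mathrm q}=\max_p|Q_{p,\pi}-Q_p|$.

### 3.2 ASSUMPTIONS

Fix a compact interval $\mathcal I$ and a radius $b_0>0$. The hypotheses and their numbering are those of the original theorem.

**(A1) Geometric mixing.** For $1\le k<n$, let $\beta_n(k)$ be the supremum of

$$\frac12\sum_{s,t}\bigl|\mathbb P(B_s\cap B'_t)-\mathbb P(B_s)\mathbb P(B'_t)\bigr| \tag{3}$$

over $1\le j\le n-k$ and finite partitions $(B_s)$ in $\sigma(V_1,\dots,V_j)$ and $(B'_t)$ in $\sigma(V_{j+k},\dots,V_n)$. For $k\ge n$, let $\beta_n(k)=0$. There are constants $C_\beta,c_\beta>0$ with $\beta_n(k)\le C_\beta\exp(-c_\beta k)$ for all $n$ and $k$.

**(A2) Comparable weights.** Almost surely $a_-\le a_{e,i}\le a_+$, for constants $0<a_-\le a_+<\infty$. We put $\kappa=a_+/a_-$.

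**(A3) Local limits.** There are CDFs $G_e$ and a nondecreasing function $\omega$, with $\omega(b)\to0$ as $b\downarrow0$, such that

$$|\overline F_{e,n,b}(r)-G_e(r)|\le\omega(b)$$

for all $e$, $n$, $r\in\mathcal I$, and $0<b\le b_0$ with $p_{e,n}(b)>0$.

**(A4) Local mass.** Every $p_{e,n}$ is continuous on $[0,b_0]$ and vanishes at $0$. Moreover, $\liminf_n p_{e,n}(b)>0$ for each $e$ and each $b\in(0,b_0]$.

**(A5) Isolated quantiles.** Both $Q_{p,\pi}$ are interior points of $\mathcal I$, and $G_\pi(Q_{p,\pi}-t)<p<G_\pi(Q_{p,\pi}+t)$ for all small $t>0$.

### 3.3 QUANTILE CONSISTENCY

**Theorem 1** (Consistency for the fitted mixture; Anonymous, 2027)**.** *Suppose that (A1)–(A5) hold and that the deterministic retrieval sizes $K_n\in\{1,\dots,n\}$ satisfy*

$$\frac{K_n}{n}\to0,\qquad\frac{\log(\mathrm en/K_n)}{K_n}\to0. \tag{4}$$

*(i) For every nonempty finite $\mathcal R\subset\mathcal I$,*

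$$\max_{\mathcal R}|\widehat F_n-G_\pi|\xrightarrow{\mathbb P}0,\qquad \max_{\mathcal R}|\widehat F_n-F_H|\xrightarrow{\mathbb P}\max_{\mathcal R}|G_\pi-F_H|.$$

*(ii) The quantiles satisfy $\max_p|\widehat Q_{p,n}-Q_{p,\pi}|\xrightarrow{\mathbb P}0$.*

*(iii) For finite target quantiles,*

$$\Bigl|\max_p|\widehat Q_{p,n}-Q_p|-\varepsilon_{\mathrm q}\Bigr|\le\max_p|\widehat Q_{p,n}-Q_{p,\pi}|\xrightarrow{\mathbb P}0.$$

*When $\varepsilon_{\mathrm q}=0$, the interval endpoints therefore converge in probability to $\mu(h)+Q_p$.*

We first prove the counting lemma, which holds at every $n$ and needs none of (A1)–(A5).

**Lemma 1** (Two unbiased counts)**.** *Fix $e$ and $n$, and write $K=K_n$ and $A=A_{e,n}$. Let $I=I_{e,n}(\rho)$ be a ball of deterministic radius with $\mathbb E|I|=K$. Let $X_i=f(V_i)$, with $f$ measurable, lie almost surely in a fixed interval of length one. Then, for every integer $m\ge1$,*

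$$\mathbb E\Bigl|\sum_{i\in A}X_i-\mathbb E\sum_{i\in I}X_i\Bigr|\le\sqrt{2mK+n^2\beta_n(m)}. \tag{5}$$

*Proof.* Suppose first that $X_i\in\{0,1\}$. Put $T=\sum_{i\in A}X_i$ and $N_s=|\{i\in I:X_i=s\}|$ for $s=0,1$. The sets $A$ and $I$ are initial segments of the same ordering, so one contains the other. If $I\subseteq A$, then $N_1\le T$ and $N_0\le K-T$. If $A\subseteq I$, both inequalities reverse. In either case,

$$\boxed{\,T\text{ lies between }N_1\text{ and }K-N_0.\,} \tag{6}$$

Since $\mathbb EN_0+\mathbb EN_1=K$, both ends have mean $\theta=\mathbb E\sum_{i\in I}X_i$. One of them is at least as far from $\theta$ as $T$ is, so

$$\mathbb E(T-\theta)^2\le\operatorname{Var}N_0+\operatorname{Var}N_1 .$$

Fix $s$. The variable $N_s$ counts the events $C_i=\{D_{e,i}\le\rho,\ X_i=s\}\in\sigma(V_i)$. The difference $\mathbb P(C_i\cap C_j)-\mathbb P(C_i)\mathbb P(C_j)$ is always at most $\mathbb P(C_i)$. When $|i-j|\ge m$, it is at most $\beta_n(m)/2$, because the partitions $\{C_i,C_i^c\}$ and $\{C_j,C_j^c\}$ give four equal terms in (3). Each $i$ has fewer than $2m$ indices $j$ with $|i-j|<m$, and there are at most $n^2$ other pairs. Summing over all pairs gives

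$$\operatorname{Var}N_s\le2m\,\mathbb EN_s+\tfrac12n^2\beta_n(m).$$

Thus $\mathbb E(T-\theta)^2\le2mK+n^2\beta_n(m)$, which implies (5).

In general, adding a constant to $f$ leaves (5) unchanged, since $|A|=\mathbb E|I|$. We may therefore assume $X_i\in[0,1]$. Then $X_i=\int_0^1\mathbf 1\{X_i>t\}\,dt$, and (5) follows by integrating the binary case over $t$. □

*Proof of Theorem 1.* Fix an expert $e$, a threshold $r\in\mathcal I$, and $b\in(0,b_0]$. For large $n$, (A4) and (4) give $p_{e,n}(0)=0<K/n<p_{e,n}(b)$. By continuity, some ball $I$ of radius $\rho\in(0,b)$ has $\mathbb E|I|=K$. Put

$$X_i=\frac{a_{e,i}}{a_+}\bigl(\mathbf 1\{E_i\le r\}-G_e(r)\bigr)\in[-G_e(r),\,1-G_e(r)].$$

The denominator of $\widehat F_{e,n}$ is at least $a_-K$, and that of $\overline F_{e,n,\rho}$ is at most $a_+K$. Hence, using (A3) for the last inequality,

$$|\widehat F_{e,n}(r)-G_e(r)|\le\frac\kappa K\Bigl|\sum_{i\in A}X_i\Bigr|,\qquad \Bigl|\mathbb E\sum_{i\in I}X_i\Bigr|\le K\,|\overline F_{e,n,\rho}(r)-G_e(r)|\le K\omega(b).$$

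Apply Lemma 1 with $m=\lceil3c_\beta^{-1}\log(\mathrm en/K)\rceil$. This lag satisfies $m\le(1+3/c_\beta)\log(\mathrm en/K)$ and, by (A1), $\beta_n(m)\le C_\beta(K/n)^3$. We obtain

$$\mathbb E|\widehat F_{e,n}(r)-G_e(r)|\le\kappa\,\omega(b)+\kappa\sqrt{\Bigl(2+\frac6{c_\beta}\Bigr)\frac{\log(\mathrm en/K)}{K}+C_\beta\frac Kn}. \tag{7}$$

The square root tends to zero by (4). Let $n\to\infty$ and then $b\downarrow0$, and average over the gate. This gives $\widehat F_n(r)\xrightarrow{\mathbb P}G_\pi(r)$ for each $r\in\mathcal I$, and (i) follows because $\mathcal R$ is finite.

For small $t>0$, (A5) now shows that, with probability tending to one,

$$\widehat F_n(Q_{p,\pi}-t)<p<\widehat F_n(Q_{p,\pi}+t)$$

at both levels $p$. These inequalities force $|\widehat Q_{p,n}-Q_{p,\pi}|\le t$, which proves (ii). The inequality in (iii) is the reverse triangle inequality for the maximum norm. □

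**Remark 1** (Sampling rate)**.** Theorem 1 asserts no rate, but the same count recovers the order in Lemma 2 of Anonymous (2027). Bounding each distant pair at its own lag replaces $n^2\beta_n(m)$ in (5) by $2n\sum_{k\ge m}\beta_n(k)$. For the chosen $m$, this is at most $2C_\beta K/(1-\exp(-c_\beta))$. The square root in (7) then becomes $O\bigl(\sqrt{\log(\mathrm en/K)/K}\bigr)$.

## 4 COMPARISON WITH THE ORIGINAL PROOF

Table 1: The steps of the two proofs. Lemma numbers refer to Anonymous (2027).

| Step | Original proof | This proof |
|---|---|---|
| Dependence | Imported covariance inequality, Cauchy–Schwarz, and a series over all lags (Lemma 1) | Definition (3) for two events at one lag |
| Random selection | Signed weighted sums and ball counts, controlled jointly by Chebyshev's inequality and a union bound, then a symmetric-difference correction (Lemma 2) | The bracket (6) for binary labels, integrated over levels |
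| Bias and mismatch | Convergence of a sequence of radii and a three-term decomposition (Lemmas 3 and 4) | A fixed $b$, with direct centering at $G_e(r)$ |
| Quantiles | Monotonicity and (A5) | The same |

The main savings are in the first two rows. The bracket reduces the estimator to counts of events, to which the definition of mixing applies directly. Consistency then needs only a variance of order $o(K^2)$, so all distant pairs can share one bound. The third row is a smaller saving, since the original Lemma 4 is a triangle inequality and the original theorem does not use the empirical-radius part of Lemma 3.

## 5 CONCLUSION

Consistency of residual retrieval follows from placing a nearest-neighbor count between two counts with the same mean. Both schedule conditions then appear in the single estimate (7). Appendix A shows that the crude variance bound loses nothing in the schedule: when $K_n/n\to0$, the logarithmic condition is necessary as well as sufficient for consistency on all data satisfying (A1)–(A5).

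### 5.1 LIMITATIONS

Like the original theorem, the result concerns a fixed query, a fixed level, and an independently fitted model. It does not cover online updates or show that training makes $\varepsilon_{\mathrm q}$ small. The sharpness example lets the calibration law vary with $n$, as the assumptions permit, and says nothing about necessity for a single stationary process.

## A SHARPNESS OF THE RETRIEVAL SCHEDULE

If the logarithmic condition fails, geometric mixing allows the whole retrieved set to be one repeated observation.

**Proposition 1** (Necessity of the logarithmic condition)**.** *Suppose that $K_n/n\to0$ but $\log(\mathrm en/K_n)/K_n\not\to0$. Then Theorem 1(ii) fails for some calibration data satisfying (A1)–(A5), with one expert and equal weights.*

*Proof.* Write $K=K_n$ and $q=K/n$. There are $c>0$ and an infinite set $\mathcal N$ of sample sizes on which $q<1$ and $q\le\exp(1-cK)$. Take scalar histories, $h=0$, $D_{1,i}=|H_i|$, $a_{1,i}=1$, $b_0=1$, and $\mathcal I=[0,1]$.

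For $n\notin\mathcal N$, let the $V_i$ be independent and uniform on $[0,1]^2$. For $n\in\mathcal N$, cut the indices into consecutive blocks of length $K$, with at most one shorter final block, and generate the blocks independently. With probability $q$, a block is *collapsed*: all its examples equal one uniform point of $[0,q]\times[0,1]$. Otherwise, its examples are independent and uniform on $(q,1]\times[0,1]$.

Every $V_i$ is uniform on $[0,1]^2$. Thus (A2)–(A5) hold with $p_{1,n}(b)=b$, $\omega=0$, and $G_1$ the uniform CDF.

To check (A1), we need only consider $n\in\mathcal N$. The past and future in (3) are independent unless some block meets both. This requires $k<K$, and there is at most one such block. Given that it is not collapsed, the past and future have a product law $\lambda$. Their unconditional joint law and the product of its marginals both dominate $(1-q)^2\lambda$. The total variation distance between these two laws, which bounds (3), is therefore at most

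$$1-(1-q)^2\le2q\le2\mathrm e\exp(-ck).$$

Along $\mathcal N$, the probability that some full block is collapsed and no shorter block is collapsed is at least $1-(1-q)^{\lfloor1/q\rfloor}-q$, which tends to $1-1/\mathrm e$. On this event, the retrieved set is almost surely a single collapsed block, so the two empirical quantiles coincide. The two population quantiles differ by $1-\alpha$. Hence $\max_p|\widehat Q_{p,n}-Q_{p,\pi}|\ge(1-\alpha)/2$ on this event. □
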